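\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Schatten Norm Minimization\\
Approximates the Fastest Consensus Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average consensus protocol computes the mean of the values stored in a
network by repeated local averaging, at a rate set by the link weights.
El~Chamie, Neglia and Avrachenkov proposed choosing the weights that minimize
the Schatten $p$-norm of the weight matrix. They proved that the resulting
protocol converges when $p$ is large, that it becomes optimal as $p\to\infty$,
and that on $n$ nodes its convergence factor is at most $(n-1)^{1/p}$ times the
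best one. We obtain all three statements from one line of inequalities, with no
auxiliary spectral function, no case analysis and no appeal to the convergence
of another weight rule. The same line gives an explicit threshold for $p$. A
separate example shows that, in the worst case, this threshold and the exponent
$1/p$ are asymptotically sharp.
\end{abstract}

\noindent\textbf{Key-words:} average consensus, weight selection, Schatten
norm, trace minimization

\section{Introduction}

The nodes of a network can learn the mean of their measurements without a
coordinator: each of them repeatedly replaces its value by a weighted
combination of the values in its neighborhood. How long this takes depends on
the weights. The best symmetric weights solve the Fastest Distributed Linear
Averaging (FDLA) problem of Xiao and Boyd~\cite{XB}, whose objective is a
non-smooth function of the spectrum of the whole weight matrix $W$.

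El~Chamie, Neglia and Avrachenkov~\cite{ENA} replace this objective by
$\Tr(W^p)$ with $p$ even, whose gradient the nodes can evaluate locally. Their
main results, Propositions~2 and~3 of~\cite{ENA}, justify the substitution. The
first says that the minimizer gives a convergent protocol for large $p$ and
that the two problems become equivalent as $p\to\infty$. The second bounds the
error for each $p$. They are proved there by two separate arguments.

In this note we prove both at once. The point is that the trace has to be
bounded from above at only one matrix, the FDLA optimum, whose largest
eigenvalue is known to be $1$. At the trace minimizer, about which nothing is
known in advance, a lower bound is enough, and an eigenvalue above $1$ can only
help that bound. Stable and unstable matrices therefore need no separate
treatment.

Section~\ref{s:form} fixes the notation, and Section~\ref{s:rel} describes the
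earlier proof and the ideas we borrow. Section~\ref{s:main} contains the new
proof. Section~\ref{s:stab}, which that proof does not use, shows that its
bounds are sharp. Section~\ref{s:conc} concludes.

\section{Problem Formulation}\label{s:form}

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, with Laplacian
$L$. Write $\one$ for the all-ones vector, $J=\frac1n\one\one^T$, and $\rho$
for the spectral radius. The feasible weight matrices form the affine space
\[
S=\{W\in\mathbb R^{n\times n}:\ W=W^T,\ W\one=\one,\
w_{ij}=0\text{ if }i\ne j\text{ and }(i,j)\notin E\}.
\]
Negative weights are allowed. The protocol is $x(t+1)=Wx(t)$. For $W\in S$ with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, we put, as in~\cite{ENA},
\[
\mu(W)=\max\{\lambda_2,-\lambda_n\}=\max_{i\ge2}|\lambda_i| .
\]
One of the eigenvalues equals $1$, so
\begin{equation}\label{e:top}
\lambda_1(W)\ge1,\qquad\text{with equality if }\mu(W)<1 .
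\end{equation}

\subsection{Convergence Conditions}

The conditions of~\cite{XB} for the protocol to reach the average from every
initial state are
\[
\one^TW=\one^T,\qquad W\one=\one,\qquad \rho(W-J)<1 .
\]
A matrix satisfying them is called \emph{convergent}. The first two hold on all
of $S$. The third says that the $n-1$ eigenvalues of $W$ on $\one^\perp$ lie in
$(-1,1)$. Hence $W\in S$ is convergent if and only if $\mu(W)<1$, and then
$\mu(W)=\rho(W-J)$.

\subsection{Fastest Consensus}

For a convergent $W\in S$ we have $\|W^t-J\|_2=\mu(W)^t$ for $t\ge1$. The
fastest protocol is thus given by the symmetric FDLA problem
\begin{equation}\label{e:fdla}
\text{minimize }\ \mu(W)\quad\text{subject to }\ W\in S .
\end{equation}
We denote its optimal value by $\mu_*$.

\section{Related Work}\label{s:rel}

El~Chamie \emph{et al.}~\cite{ENA} give the only earlier proof of the full
result that we know of. Their Lemma~1 estimates $\Tr(W^p)$ from both sides for
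every $W\in S$. It uses a function $\tau$, equal to $\rho$ or to $\mu$
according to whether $\rho(W)>1$, and three constants $K_1,K_2,\alpha$, which
are determined in three cases from the distinct eigenvalues of $W^2$ and their
multiplicities. Their Lemma~2 combines this with the known convergence of the
local degree weights, and their Proposition~2 follows by a further limiting
argument.

Their Proposition~3 starts afresh, comparing the $\ell^p$ and $\ell^\infty$
norms through a second function
$g(W)=(\sum_{i\ge2}\lambda_i^p)^{1/p}$. This is the closest precedent for our
proof. As written, it identifies minimizing $g$ with minimizing the trace,
whereas $\Tr(W^p)=1+g(W)^p$ holds only if $\lambda_1=1$. That can fail at the
trace minimizer itself (Section~\ref{s:stab}). The step is easily mended by
redefining $g$, but our argument does not need it.

The norm comparison is much older. It underlies P\'olya's
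algorithm~\cite{Polya}, whose matrix version is studied by
Zi\k{e}tak~\cite{Z} and by Grover and Gupta~\cite[Section~3]{GG}; the latter
also record the consequence for limit points. Nesterov~\cite{N} uses it to
smooth the spectral radius. Constant link weights are analyzed in~\cite{XB},
and the bound $\rho(L)\le n$, which we reprove in one line, is in Anderson and
Morley~\cite{AM}. None of these ingredients is new. What we add is the
reduction of both main results of~\cite{ENA} to a single comparison, and the
example of Section~\ref{s:stab}.

\section{Schatten Norm Minimization}\label{s:main}

From now on $p$ is an even positive integer. The $p$-th power of the Schatten
$p$-norm of $W\in S$ is $\sum_i|\lambda_i|^p=\Tr(W^p)$, so the problem proposed
in~\cite{ENA} reads
\begin{equation}\label{e:tm}
\text{minimize }\ \Tr(W^p)\quad\text{subject to }\ W\in S .
\end{equation}
Its sublevel sets are compact, so it has a solution; let $W_{(p)}$ be any one.
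Connectivity is used only in the following lemma.

\begin{lemma}\label{l:gap}
Problem~\eqref{e:fdla} has a solution $W_*$, and $\mu_*<1$.
\end{lemma}

\begin{proof}
A unit vector $x\perp\one$ is not constant and $G$ is connected, so
\[
0<x^TLx=\sum_{(i,j)\in E}(x_i-x_j)^2\le\sum_{i<j}(x_i-x_j)^2=n ,
\]
each link being counted once. Thus $W_0=I-L/n\in S$ has its eigenvalues on
$\one^\perp$ in $[0,1)$, and $\mu(W_0)<1$. The set
$\{W\in S:\mu(W)\le\mu(W_0)\}$ is closed, and it is bounded by~\eqref{e:top},
so $\mu$ attains its minimum.
\end{proof}

We can now state the main result. Parts (a) and (b) are Proposition~2
of~\cite{ENA}, and part (c) is its Proposition~3. Set
$p_0=\ln(n-1)/\ln(1/\mu_*)$, with $p_0=0$ if $\mu_*=0$.

\begin{prop}\label{p:main}
For every connected graph and every even $p\ge2$,
\begin{equation}\label{e:main}
\mu_*\ \le\ \mu(W_{(p)})\ \le\ \bigl(\Tr(W_{(p)}^p)-1\bigr)^{1/p}
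\ \le\ (n-1)^{1/p}\mu_* .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $W_{(p)}$ satisfies the convergence conditions for all $p>p_0$.
\item[(b)] Problem~\eqref{e:tm} becomes equivalent to~\eqref{e:fdla} as
$p\to\infty$: both middle terms of~\eqref{e:main} tend to $\mu_*$, the sequence
$W_{(p)}$ is bounded, and all its limit points solve~\eqref{e:fdla}.
\item[(c)] $|\mu(W_{(p)})-\mu_*|\le\mu_*\bigl((n-1)^{1/p}-1\bigr)$ for every
even $p\ge2$.
\end{enumerate}
\end{prop}

\begin{proof}
We have
\begin{equation}\label{e:line}
1+\mu(W_{(p)})^p\ \le\ \Tr(W_{(p)}^p)\ \le\ \Tr(W_*^p)\ \le\ 1+(n-1)\mu_*^p .
\end{equation}
On the left, we keep two of the nonnegative terms of $\sum_i\lambda_i^p$,
namely $\lambda_1^p\ge1$ and the largest of the others. In the middle, we use
the minimality of $W_{(p)}$. On the right, $\lambda_1(W_*)=1$ by~\eqref{e:top}
and Lemma~\ref{l:gap}, and each remaining term is at most $\mu_*^p$.
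Subtracting $1$ and taking $p$-th roots gives~\eqref{e:main}, whose first
inequality is the definition of $\mu_*$.

Part (c) is immediate. The last term of~\eqref{e:main} is below $1$ for
$p>p_0$, which gives (a), and it tends to $\mu_*$, which gives the limits
in~(b). Finally, $\|W_{(p)}\|_2=1$ for $p>p_0$ by~\eqref{e:top}, and limit
points are optimal because $S$ is closed and $\mu$ is continuous.
\end{proof}

\noindent\textbf{Remark:}
In~\cite{ENA}, equivalence is established by showing that, for large $p$, the
two middle terms of~\eqref{e:main} differ by at most $(2(n-1))^{1/p}-1$.
By~\eqref{e:main} they differ by at most $\mu_*((n-1)^{1/p}-1)$, for every even
$p$. The result is also unchanged if one takes $\rho(W-J)$ as the definition of
$\mu(W)$ on all of $S$. The two definitions give the same solutions
of~\eqref{e:fdla}, and on the left of~\eqref{e:line} one keeps the eigenvalue
belonging to $\one$ and the largest term from $\one^\perp$.

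\section{Stability for Small $p$}\label{s:stab}

The report~\cite{ENA} gives a graph on which $W_{(2)}$ is not convergent but
$W_{(4)}$ is. We show here that divergence can persist almost up to $p_0$, so
the brevity of~\eqref{e:line} costs nothing to leading order in the worst case.
We use two standard facts~\cite[Chapters~III and~IV]{B}. First, $\lambda_2(W)$
is at most the maximum of $x^TWx$ over the unit vectors of any hyperplane
through the origin (Courant--Fischer). Second, the Schatten $p$-norm is a norm,
so $\Tr(W^p)$ is convex on $S$.

In terms of the link weights,
$W=I-\sum_{(i,j)\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T$. Differentiating gives the
gradient used in~\cite{ENA}:
\begin{equation}\label{e:grad}
\frac{\partial\Tr(W^p)}{\partial w_{ij}}=p\,(2M_{ij}-M_{ii}-M_{jj}),
\qquad M=W^{p-1}.
\end{equation}
Let $G_{k,q}$ consist of a star with center $u$ and $k$ leaves, a disjoint
clique on $q$ nodes, and a bridge from $u$ to one node $v$ of the clique. It
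has $n=k+q+1$ nodes. The Laplacian of the star has eigenvalues $0$, $k+1$ and
$1$, the last with $k-1$ independent eigenvectors that vanish at $u$.

\begin{prop}\label{p:sharp}
Let $q\ge3$ and $k\ge4q$. On $G_{k,q}$:
\begin{enumerate}
\item[(a)] $p_0\le\bigl(\frac k2+2q+1\bigr)\ln(k+q)$;
\item[(b)] $\lambda_1(W_{(p)})>1$ for every even $p$ with
$2\le p\le\frac k2\ln\frac q2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Put $a=2/(k+4q+2)$, so that $(2q+1)a\le1\le(k+1)a$. Let $W$ have weight $a$
on the star links, $2qa$ on the bridge and $1/q$ on the clique links. For
$x\in\mathbb R^n$, write its restriction to the clique as $y=\bar y\one+z$ with
$z\perp\one$. Then
\[
Q(x):=x^T(I-W)x=a\sum_{i\text{ leaf}}(x_i-x_u)^2+\|z\|^2+2qa\,(x_v-x_u)^2 .
\]
The first two terms add up to at most $(k+1)a\|x\|^2$, and the third is at most
$4qa\|x\|^2$. Hence $Q(x)\le(2-a)\|x\|^2$, that is, $\lambda_n\ge-(1-a)$. Next,
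$\bar y=x_v-z_v$ gives
\[
\|y\|^2=\|z\|^2+q\bar y^2\le(2q+1)\|z\|^2+2q\,x_v^2 .
\]
So $Q(x)\ge a\|x\|^2$ on the hyperplane $x_u=0$, and $\lambda_2\le1-a$.
Therefore $\mu_*\le1-a\le e^{-a}$ and $p_0\le\ln(n-1)/a$, as claimed.

(b) Let $\bar W$ have weight $0$ on the bridge, $1/q$ on the clique links, and
a common weight $b$ on the star links, with $b$ chosen to minimize
$\Tr(\bar W^p)$. This matrix is block diagonal. Its clique block is the
projection $\frac1q\one\one^T$. Its star block has eigenvalues $1$, $1-b$
(repeated $k-1$ times) and $-s$, where $s=(k+1)b-1$. Stationarity in $b$ reads
\[
(k+1)s^{p-1}=(k-1)(1-b)^{p-1}.
\]
As $p-1$ is odd, $s=c(1-b)$ for some $c\in(0,1)$. Thus
$1-b=k/(k+1+c)>k/(k+2)>e^{-2/k}$, and
\[
ks^{p-1}=\frac{k(k-1)}{k+1}(1-b)^{p-1}>(k-2)e^{-2p/k}
\ge\frac{2(k-2)}{q}\ge1+\frac{k+1}{q},
\]
where the last step uses $k\ge q+5$. For $M=\bar W^{p-1}$ it follows that
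\[
M_{uv}=0,\qquad M_{vv}=\frac1q,\qquad M_{uu}=\frac{1-ks^{p-1}}{k+1}<-\frac1q .
\]
So at $\bar W$ the derivative~\eqref{e:grad} on the bridge is some $\gamma>0$.
On the clique links it vanishes, because that block of $M$ is constant. On the
star links it also vanishes: these $k$ derivatives are equal by symmetry, and
their sum is the derivative in $b$.

Since $\gamma\ne0$, the matrix $\bar W$ does not solve~\eqref{e:tm}. If
$w_{uv}$ is the bridge weight of $W_{(p)}$, convexity therefore gives
\[
\Tr(\bar W^p)>\Tr(W_{(p)}^p)\ge\Tr(\bar W^p)+\gamma\,w_{uv},
\]
so $w_{uv}<0$. The indicator vector $x$ of the clique then satisfies
$x^TW_{(p)}x=\|x\|^2-w_{uv}>\|x\|^2$.
\end{proof}

Now take $k=q\lceil\ln q\rceil$ and let $q\to\infty$. The two bounds in
Proposition~\ref{p:sharp} are both $(1+o(1))\frac n2\ln n$. The largest even
$p$ allowed in (b) is at most $p_0$ by Proposition~\ref{p:main}, so it equals
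$(1-o(1))p_0$. For this $p$ we have $\mu(W_{(p)})\ge1$ by~\eqref{e:top}, and
hence
\[
\frac{\mu(W_{(p)})}{\mu_*}\ge\frac1{\mu_*}=(n-1)^{1/p_0}=(n-1)^{(1-o(1))/p}.
\]
Thus, for any constant $\theta<1$, Proposition~\ref{p:main} becomes false if
$p_0$ is replaced by $\theta p_0$ in (a), or if $(n-1)^{1/p}$ is replaced by
$(n-1)^{\theta/p}$ in (c).

\section{Conclusion}\label{s:conc}

The convergence, asymptotic optimality and error bound proved in~\cite{ENA} for
Schatten norm weights all follow from the single line~\eqref{e:line} and the
fact that $I-L/n$ is convergent. The proof uses only the spectral theorem,
continuity of eigenvalues and compactness. It also shows that any even
$p>\ln(n-1)/\ln(1/\mu_*)$ is large enough, and a star joined to a clique shows
that this threshold cannot be lowered by a constant factor.

\end{document}
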